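\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{A Short Proof of the Alpha-bit Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional quantum system is sent as an $\alpha$-dit if the receiver can approximately decode any subspace of dimension about $d^\alpha$ that he chooses. Hayden and Penington determined the resulting $\alpha$-bit capacity of every finite-dimensional quantum channel, together with its entanglement-assisted variant and, for $\alpha<1$, its amortised variant. We give a short proof of their whole theorem. The three achievability statements follow from one estimate for Gaussian random matrices. The three converses rest on one hypothesis test. Because the Gaussian estimate holds for all subspaces at once, the codes need no unitary designs and no shared randomness, and every positive rate below capacity is achieved with a single $\alpha$-dit.
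\end{abstract}

\tableofcontents

\section{Introduction}

Quantum communication comes in several strengths. A qubit lets the receiver recover an unknown state, while a zero-bit lets him recover it only once he has been told a two-dimensional subspace that contains it. Hayden and Penington~\cite{HP} connected these extremes by a family of resources, the $\alpha$-bits, for which the subspace may hold a fraction $\alpha$ of the qubits. They showed that a noisy channel $\cN$ satisfies the asymptotic resource inequality
\begin{align} \label{eq:resource}
\langle\cN\rangle \;\geq\; \min\left(\frac{I(A;B)}{1+\alpha},\,\frac{I(A\rangle B)}{\alpha}\right)\ \alpha\text{-bits},
\end{align}
and that this rate is optimal once it is maximised over inputs to many uses of the channel. Their theorem contains the quantum capacity formula~\cite{Lloyd,Shor,Devetak} at $\alpha=1$ and the quantum identification capacity formula of Hayden and Winter~\cite{HW} at $\alpha=0$. The resource has since been applied to black holes~\cite{HP2} and to state merging~\cite{YWH}.

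What makes (\ref{eq:resource}) hard to prove is that one encoder has to serve every subspace. The original proof gets around this by letting Alice and Bob choose the encoder with shared randomness. It projects onto a type class and computes second moments over the unitary group, once without entanglement and once with it. It then passes to the Clifford group to shorten the random seed, sends the seed through the channel, and recycles it over many $\alpha$-dits to make its cost vanish. Anshu, Hsieh and Jain~\cite{AHJ} rederived the achievable rates by composing protocols for state redistribution with coding theorems for noisy channels. They handle the worst subspace by a minimax argument, which again uses shared randomness.

In this article we show directly that a single random matrix serves every subspace, so none of those steps is needed. The simplest example already displays the mechanism. Let $V:\CC^d\to B\otimes E$ have independent complex Gaussian entries of variance $1/(d_Bd_E)$. Bob, who holds $B$, can decode all subspaces of dimension $k$ if $E$ is decoupled from a $k$-dimensional reference system for \emph{every} input state. We bound the expected decoupling error of the worst input by a constant times
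\begin{align} \label{eq:example}
(1+\log k)^2\left(\sqrt{\frac{k\,d_E}{d_B}}+\sqrt{\frac{d}{d_B\,d_E}}\right)
\end{align}
whenever this quantity is small. The first term is the error for one fixed input and the second is the price of uniformity. If $kd\ll d_B^2$, then $d_E$ can be chosen to make both terms small. Setting $k=d^\alpha$ gives $2/(1+\alpha)$ $\alpha$-bits for each qubit in $B$, which is the capacity of a noiseless qubit. Noise, shared entanglement and side channels only change the covariance of the columns of $V$.

The ingredients have precedents. Hayden and Winter~\cite{HW} treated $\alpha=0$ with a random subspace, a net and concentration of measure. Hayden and Penington explain why that argument does not extend as it stands to $\alpha>0$, and they suggest looking for a concentration rate that improves with the entanglement of the input~\cite[Section~9.4]{HP}. We obtain such a rate by combining two standard devices of random matrix theory: the replacement of a Gaussian quadratic form by a bilinear one~\cite{dlPG}, and the splitting of a vector into dyadic blocks. Gaussian codes were used for the quantum capacity by Hayden, Shor and Winter~\cite{HSW}; see also~\cite{MTW}. Our converse adapts the dense coding protocol of~\cite[Section~4.1]{HP}, recast as a hypothesis test in the manner of~\cite{MW}.

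We use no result of~\cite{HP} and no coding theorem for quantum information. Apart from textbook facts about entropy and fidelity~\cite{Wilde}, achievability relies on the information-disturbance theorem, Gaussian concentration, the volume bound for nets and Hoeffding's inequality. The converse also uses the additivity of the channel mutual information and, to bring the unassisted formula into its stated form, the coding theorem for classical messages.

Section~\ref{sec:decoup} proves the general form of (\ref{eq:example}). Section~\ref{sec:cap} defines the capacities and states the theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:summary} summarises the results and Section~\ref{sec:discussion} comments on the method.

All Hilbert spaces are finite-dimensional and $\log$ is taken to base two. We write $d_X$ for the dimension of $X$, $S(X)$ for its set of states and $\pi^X$ for its maximally mixed state. Superscripts denote marginals, $\phi=\kb{\phi}{\phi}$, and $\ket{\Phi}$ is the standard maximally entangled state. The operator, Hilbert--Schmidt and trace norms are $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$.

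\section{Gaussian decoupling and subspace error correction} \label{sec:decoup}

An isometry $V:S\to B\otimes E$ defines a channel $\cM=\Tr_E V(\cdot)V^\dagger$ and its complement $\cM^c=\Tr_B V(\cdot)V^\dagger$. The following standard result relates decoding the first to forgetfulness of the second.

\begin{thrm}[Information-disturbance~\cite{KSW}] \label{thrm:ksw}
Let $\varepsilon=\min_{\cD}\norm{\cD\circ\cM-\Id}_\diamond$ and $\delta=\min_\sigma\norm{\cM^c-\sigma\Tr(\cdot)}_\diamond$, where $\cD$ ranges over channels and $\sigma$ over states on $E$. Then $\varepsilon\leq2\sqrt\delta$ and $\delta\leq2\sqrt\varepsilon$.
\end{thrm}

These diamond norms are attained on pure states whose reference system is as large as the input. To treat all input subspaces of dimension at most $k$ together, it is therefore enough to control one quantity.

\begin{defn}[Leakage]
For a linear map $V:S\to B\otimes E$ and a state $\sigma$ on $E$, let
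\begin{align*}
\delta_k(V,\sigma)=\max_{\ket{\phi}}\,\norm{\Tr_B V\phi V^\dagger-\sigma\otimes\phi^R}_1,
\end{align*}
where $\ket{\phi}$ ranges over unit vectors in $S\otimes R$ and $R=\CC^k$.
\end{defn}

For isometries this measures the $k$-forgetfulness of~\cite{HP}. We do not assume that $V$ is an isometry. Small leakage forces it to be close to one, because taking the trace for product inputs gives
\begin{align} \label{eq:neariso}
\norm{V^\dagger V-\one}\leq\delta_k(V,\sigma).
\end{align}

A \emph{standard Gaussian matrix} $G$ is a complex matrix for which the real and imaginary parts of all entries are independent centred Gaussians of variance $1/2$. Given a state $\rho$, a \emph{Gaussian map with covariance $\rho$} is a random matrix distributed as $\sqrt\rho\,G$. Equivalently, its columns are independent circularly symmetric Gaussian vectors with $\Ex\kb{v}{v}=\rho$. Such a map satisfies
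\begin{align} \label{eq:mean}
\Ex\,VXV^\dagger=\Tr(X)\,\rho .
\end{align}

We need two standard facts. First, the unit ball of a normed space of real dimension $p$ contains a $\frac14$-net of at most $9^p$ points~\cite[Chapter~5]{AS}. Second, if $g_1,\dots,g_N$ are real functions of a standard Gaussian matrix, each $\ell$-Lipschitz for $\norm{\cdot}_2$, then
\begin{align} \label{eq:max}
\Ex\max_a g_a\leq\max_a\Ex g_a+\ell\sqrt{\ln N}.
\end{align}
This is the usual consequence of the concentration inequality $\Ex\exp(t(g_a-\Ex g_a))\leq\exp(t^2\ell^2/4)$; see~\cite[Theorem~5.5 and Section~2.5]{BLM}.

\begin{thrm}[Uniform decoupling] \label{thrm:gauss}
Let $\rho$ be a state on $B\otimes E$, and let $\Pi_B$ and $\Pi_E$ be projectors on $B$ and $E$ such that
\begin{align*}
\norm{\rho}\leq\lambda,\qquad \norm{\Pi_B\rho^B\Pi_B}\leq\mu,\qquad \operatorname{rank}\Pi_E\leq r,\qquad \Tr\rho\,(\Pi_B\otimes\Pi_E)\geq1-\tau .
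\end{align*}
Let $V:\CC^d\to B\otimes E$ be a Gaussian map with covariance $\rho$. If
\begin{align*}
\gamma=12\,(1+\log k)^2\left(\sqrt{kr\mu}+\sqrt\tau+\sqrt{d\lambda}\right)
\end{align*}
is at most $1$, then $\Ex\,\delta_k(V,\rho^E)\leq2\gamma$.
\end{thrm}

\begin{proof}
Write $\delta=\delta_k(V,\rho^E)$. We identify a vector in $\CC^d\otimes\CC^j$ with a $d\times j$ matrix $x$, so that its length is $\norm{x}_2$ and its image under $V\otimes\one$ is $Vx$. For $u\in BE\otimes\CC^i$ and $v\in BE\otimes\CC^j$, put
\begin{align*}
\Gamma(u,v)=\norm{\Tr_B\kb{u}{v}}_1\leq\norm{u}_2\norm{v}_2 .
\end{align*}
The function $\Gamma$ is symmetric, is a seminorm in each argument, and is unchanged by isometries acting on $\CC^i$ or $\CC^j$.

\medskip\noindent\emph{Step 1: two independent copies.}
Let $V'$ be an independent copy of $V$. By (\ref{eq:mean}), $\rho^E\otimes\phi^R$ is the mean of $\Tr_BV'\phi V'^\dagger$. The maps $V_\pm=(V\pm V')/\sqrt2$ are again independent copies of $V$, and
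\begin{align*}
V\phi V^\dagger-V'\phi V'^\dagger=V_+\phi V_-^\dagger+V_-\phi V_+^\dagger .
\end{align*}
Jensen's inequality and the triangle inequality therefore give
\begin{align} \label{eq:bilinear}
\Ex\,\delta\leq2\,\Ex\max_{x}\Gamma(Vx,V'x),
\end{align}
where $x$ ranges over $d\times k$ matrices with $\norm{x}_2=1$.

\medskip\noindent\emph{Step 2: dyadic blocks.}
The $a$th largest singular value of such an $x$ is at most $a^{-1/2}$. For each power of two $j\leq k$, collect the terms $j\leq a<2j$ of its singular value decomposition. This writes $x$ as a sum of at most $1+\log k$ pieces. After a change of basis on the reference system and the removal or addition of zero columns, the piece labelled $j$ lies in
\begin{align*}
\cB_j=\{y\in\CC^{d\times j}:\norm{y}\leq j^{-1/2}\}.
\end{align*}
Every $y\in\cB_j$ has $\norm{y}_2\leq1$. Expanding both arguments in (\ref{eq:bilinear}) gives
\begin{align} \label{eq:blocks}
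\Ex\,\delta\leq2\,(1+\log k)^2\max_{i\leq j\leq k}\Ex M_{ij},\qquad M_{ij}=\max_{x\in\cB_i,\;y\in\cB_j}\Gamma(Vx,V'y).
\end{align}
We may restrict to $i\leq j$ because $M_{ij}$ and $M_{ji}$ have the same distribution.

\medskip\noindent\emph{Step 3: a fixed pair.}
Fix $V$, $x\in\cB_i$ and $y\in\cB_j$, and let $\Ex'$ denote the average over $V'$. Put $u=Vx$, $v=V'y$ and $w=(\Pi_B\otimes\Pi_E)v$, so that $\norm{u}_2\leq\norm{V}$. The operator $\Tr_B\kb{u}{w}$ has rank at most $kr$. Its squared Hilbert--Schmidt norm is $\Tr(u^Bw^B)$, where $u^B$ and $w^B$ are the marginals of $\kb{u}{u}$ and $\kb{w}{w}$. Hence
\begin{align*}
\Gamma(u,v)\leq\sqrt{kr\Tr(u^Bw^B)}+\norm{u}_2\norm{v-w}_2 .
\end{align*}
By (\ref{eq:mean}), $\Ex'w^B\leq\Pi_B\rho^B\Pi_B\leq\mu\one$ and $\Ex'\norm{v-w}_2^2\leq\tau$. Concavity of the square root now gives
\begin{align} \label{eq:fixedpair}
\Ex'\,\Gamma(Vx,V'y)\leq\norm{V}\left(\sqrt{kr\mu}+\sqrt\tau\right).
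\end{align}

\medskip\noindent\emph{Step 4: all pairs.}
Choose $\frac14$-nets in $\cB_i$ and $\cB_j$, each for the norm of which that set is the unit ball. Since $i\leq j$, there are at most $9^{4dj}$ pairs of net points. Moving either argument to a nearest net point changes $\Gamma(Vx,V'y)$ by at most $M_{ij}/4$, so $M_{ij}$ is at most twice the maximum over these pairs. Write $V'=\sqrt\rho\,G'$. As a function of $G'$, the quantity $\Gamma(Vx,\sqrt\rho\,G'y)$ is a seminorm bounded by $\norm{V}\sqrt{\lambda/j}\,\norm{G'}_2$, so it is Lipschitz with constant $\norm{V}\sqrt{\lambda/j}$. By (\ref{eq:max}) and (\ref{eq:fixedpair}),
\begin{align} \label{eq:cancel}
\Ex'M_{ij}\leq2\norm{V}\left(\sqrt{kr\mu}+\sqrt\tau+\sqrt{\lambda/j}\,\sqrt{4dj\ln9}\right).
\end{align}
The factors of $j$ cancel, and $4\ln9<9$. Thus (\ref{eq:blocks}) gives $\Ex\,\delta\leq\gamma\,\Ex\norm{V}$. Finally, $\norm{V}\leq1+\delta/2$ by (\ref{eq:neariso}). Since $\Ex\,\delta$ is finite and $\gamma\leq1$, it follows that $\Ex\,\delta\leq2\gamma$.
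\end{proof}

\section{Alpha-bits and capacities} \label{sec:cap}

\subsection{Alpha-bits}

Fix $0\leq\alpha\leq1$ and let $S=\CC^d$ with $d\geq2$.

\begin{defn}[$\alpha$-dits] \label{defn:adit}
A subspace $T=T_1\otimes\dots\otimes T_m$ of $S^{\otimes m}$ is admissible if $\dim T_i\leq d^\alpha+1$ for every $i$. A channel $\cM$ with input $S^{\otimes m}$ carries $m$ $\alpha$-dits with error $\varepsilon$ if every admissible $T$ has a decoding channel $\cD_T$ with
\begin{align*}
\norm{\cD_T\circ\cM|_T-\Id_T}_\diamond\leq\varepsilon .
\end{align*}
\end{defn}

For $m=1$ this is the definition in~\cite{HP}. There, several $\alpha$-dits are assigned separate errors, which are added to give a total error. By the triangle inequality, $m$ $\alpha$-dits with total error $\varepsilon$ satisfy Definition~\ref{defn:adit}.

\subsection{Capacities}

A \emph{code} for $n$ uses of $\cN:S(A')\to S(B)$ is an encoding channel $\cE$ for which the overall channel $\cM$ satisfies Definition~\ref{defn:adit}. There are three settings:
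\begin{align*}
\text{unassisted:}\quad&\cM=\cN^{\otimes n}\circ\cE,\\
\text{amortised:}\quad&\cM=(\cN^{\otimes n}\otimes\Id_C)\circ\cE,\\
\text{entanglement-assisted:}\quad&\cM=\big((\cN^{\otimes n}\circ\cE)\otimes\Id_L\big)\big(\,\cdot\,\otimes\Phi^{KL}\big).
\end{align*}
The noiseless side channel $C$ may have any size. So may the entangled state, of which Alice holds $K$ and Bob holds $L$. The \emph{rate} of a code is
\begin{align*}
\frac1n\left(m\log d-\frac{2}{1+\alpha}\log d_C\right),
\end{align*}
with $d_C=1$ when there is no side channel.

\begin{defn}[$\alpha$-bit capacities] \label{defn:cap}
A rate $Q>0$ is achievable if there is a sequence of codes of rate at least $Q$ with $n\to\infty$ and $\varepsilon\to0$. In the three settings, the capacities $\cQ_\alpha$, $\cQ_\alpha^{\mathrm{am}}$ and $\cQ_\alpha^{\mathrm{ea}}$ are the suprema of the achievable rates.
\end{defn}

Here and below the supremum of the empty set is zero. We write $H$ for the von Neumann entropy, $I(A;B)=H(A)+H(B)-H(AB)$ and $I(A\rangle B)=H(B)-H(AB)$. In~\cite{HP} the last quantity is truncated at zero, which does not change the following formulas.

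\begin{thrm}[$\alpha$-bit capacity] \label{thrm:main}
Let $\cN:S(A')\to S(B)$ be a channel between finite-dimensional systems. For a pure state $\ket{\psi}\in A\otimes A'$ write $\rho=(\Id\otimes\cN)\psi$, and define
\begin{align*}
\cQ^{(1)}_\alpha(\cN)&=\sup_{\ket{\psi}}\,\min\left(\frac{I(A;B)_\rho}{1+\alpha},\,\frac{I(A\rangle B)_\rho}{\alpha}\right)\qquad(0<\alpha\leq1),\\
\cQ^{(1)}_0(\cN)&=\sup_{\ket{\psi}}\,\big\{I(A;B)_\rho\;:\;I(A\rangle B)_\rho>0\big\}.
\end{align*}
Then, for $0\leq\alpha\leq1$,
\begin{align} \label{eq:capacities}
\cQ_\alpha(\cN)=\sup_\ell\frac1\ell\,\cQ_\alpha^{(1)}(\cN^{\otimes\ell})\qquad\text{and}\qquad\cQ_\alpha^{\mathrm{ea}}(\cN)=\frac1{1+\alpha}\sup_{\ket{\psi}}I(A;B)_\rho .
\end{align}
For $\alpha<1$, $\cQ_\alpha^{\mathrm{am}}(\cN)=\cQ_\alpha^{\mathrm{ea}}(\cN)$. In each of these cases, every positive rate below capacity is achieved, for all large $n$, by a code with $m=1$ whose error is exponentially small in $n$.
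\end{thrm}

Apart from its last sentence, this is Theorem~4 of~\cite{HP}. The capacities there are defined by asking for $\lceil nQ/\log d\rceil$ $\alpha$-dits with small total error, for large $d$ and $n$, with the corresponding adjustment for a side channel. Such codes meet Definition~\ref{defn:cap}, so our converses apply to them. In the other direction, Lemma~\ref{lemma:code} below supplies a code for every large $d$ with $n=\lfloor(\log d)/Q\rfloor$, by running it at a slightly higher rate. This is the case $\lceil nQ/\log d\rceil=1$ of their requirement. The proof therefore establishes the theorem for their definitions as well.

\section{Achievability and optimality of the capacities} \label{sec:proof}

Throughout this section $U:A'\to B\otimes E$ is a Stinespring dilation of $\cN$. For a pure input $\ket{\psi}^{AA'}$, the output $\rho=U\psi U^\dagger$ is pure on $ABE$, so that
\begin{align} \label{eq:pure}
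I(A\rangle B)=H(B)-H(E),\qquad I(A;B)=H(A)+I(A\rangle B),\qquad H(A)=H(\psi^{A'}).
\end{align}

\subsection{Achievability of the three capacities}

One construction covers all three settings. Alice applies an isometry to her input and her half of the shared entanglement, discards a system $F$, and sends the rest. Below, $f$ is the rate at which she discards qubits and $e$ is the rate at which she uses ebits.

\begin{lemma}[Gaussian codes] \label{lemma:code}
Fix a pure input $\ket{\psi}$, and let $Q>0$ and $e,f\geq0$ satisfy
\begin{align} \label{eq:window}
Q-H(A)_\rho\;<\;f-e\;<\;I(A\rangle B)_\rho-\alpha Q .
\end{align}
For all large $n$ and all $2\leq d\leq2^{nQ}$, one $\alpha$-dit of dimension $d$ can be sent with error $2^{-\Omega(n)}$ using $\cN^{\otimes n}$ and a maximally entangled state of Schmidt rank $\lceil2^{ne}\rceil$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$ and put $\omega=\psi^{A'}$. Define the spectral projectors
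\begin{gather*}
\Pi_A=\{\omega^{\otimes n}\leq2^{-n(H(A)-\eta)}\},\qquad
\Pi_B=\{(\rho^B)^{\otimes n}\leq2^{-n(H(B)-\eta)}\},\\
\Pi_E=\{(\rho^E)^{\otimes n}\geq2^{-n(H(E)+\eta)}\}.
\end{gather*}
By Hoeffding's inequality, each has probability $1-2^{-\Omega(n)}$ in the state that defines it. Let $\omega_n$ be the state proportional to $\Pi_A\omega^{\otimes n}$. For large $n$ we have $\omega_n\leq2\Pi_A\omega^{\otimes n}\leq2\omega^{\otimes n}$.

Take $d_F=\lceil2^{nf}\rceil$ and $d_K=d_L=\lceil2^{ne}\rceil$. Let $W:S\otimes K\to A'^nF$ be a Gaussian map with covariance $\omega_n\otimes\pi^F$, and set
\begin{align} \label{eq:V}
V=(U^{\otimes n}W\otimes\one_L)(\one_S\otimes\ket{\Phi}^{KL}):\;S\to(B^nL)\otimes(E^nF).
\end{align}
The columns of $V$ are $d_L^{-1/2}\sum_lU^{\otimes n}W\ket{s,l}\otimes\ket{l}$. Hence $V$ is itself a Gaussian map, with covariance $U^{\otimes n}\omega_nU^{\dagger\otimes n}\otimes\pi^F\otimes\pi^L$. Call the $E^nF$ marginal of this state $\sigma$. For the projectors $\Pi_B\otimes\one_L$ and $\Pi_E\otimes\one_F$, the hypotheses of Theorem~\ref{thrm:gauss} hold with
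\begin{align*}
\lambda=2\cdot2^{-n(H(A)+f-\eta)},\quad\mu=2\cdot2^{-n(H(B)+e-\eta)},\quad r=2\cdot2^{n(H(E)+f+\eta)},\quad\tau=2^{-\Omega(n)} .
\end{align*}
Let $k=\lfloor d^\alpha\rfloor+1\leq2\cdot2^{n\alpha Q}$. For small $\eta$, the left inequality in (\ref{eq:window}) makes $d\,d_K\lambda$ exponentially small, and the right one does the same for $kr\mu$. Since $\log k=O(n)$, Theorem~\ref{thrm:gauss} gives $\Ex\,\delta_k(V,\sigma)=2^{-\Omega(n)}$.

Apply the same theorem to $W$, whose input has dimension $d\,d_K$, taking a trivial environment, identity projectors, $k=r=1$, $\mu=\lambda$ and $\tau=0$. With (\ref{eq:neariso}), it gives $\Ex\norm{W^\dagger W-\one}=2^{-\Omega(n)}$. We can therefore fix one $W$ for which $\delta_k(V,\sigma)$ and $\norm{W^\dagger W-\one}$ are both at most some $\delta=2^{-\Omega(n)}<1$.

Alice encodes with the isometry $\tilde W=W(W^\dagger W)^{-1/2}$, which satisfies $\norm{\tilde W-W}\leq\delta$, and discards $F$. Substituting $\tilde W$ into (\ref{eq:V}) gives a Stinespring dilation $\tilde V$ of the overall channel with $\norm{\tilde V-V}\leq\delta$. Consequently
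\begin{align*}
\delta_k(\tilde V,\sigma)\leq\delta+\delta(2+\delta)\leq4\delta .
\end{align*}
By Theorem~\ref{thrm:ksw}, every subspace of dimension at most $k$ can be decoded with error at most $4\sqrt\delta$.
\end{proof}

Now let $0<Q<I(A;B)_\rho/(1+\alpha)$. By (\ref{eq:pure}), the upper bound on $Q$ says exactly that the interval in (\ref{eq:window}) is not empty.

\medskip\noindent\emph{Entanglement-assisted codes.} The difference $f-e$ can be any real number, so $Q$ is achievable.

\medskip\noindent\emph{Unassisted codes.} Suppose also that $\alpha Q<I(A\rangle B)_\rho$. The interval then contains a positive number, so we can take $e=0$. This achieves every positive rate below $\cQ^{(1)}_\alpha(\cN)$, including when $\alpha=0$. Applying this to $\cN^{\otimes\ell}$, with fewer than $\ell$ channel uses left idle, gives the regularised rate in (\ref{eq:capacities}).

\medskip\noindent\emph{Amortised codes.} Adjoin $c$ noiseless qubits to each use of $\cN$ and feed them halves of Bell pairs. This adds $2c$ to the mutual information and $c$ to the coherent information. The rate $Q'=Q+2c/(1+\alpha)$ satisfies $(1+\alpha)Q'<I(A;B)_\rho+2c$. If $\alpha<1$, then $2\alpha/(1+\alpha)<1$, so also $\alpha Q'<I(A\rangle B)_\rho+c$ for large $c$. The enlarged channel therefore has unassisted codes of rate $Q'$, and these are amortised codes of rate $Q$ for $\cN$.

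\subsection{Optimality of the entanglement-assisted and amortised capacities}

The next bound allows a side channel and shared entanglement at the same time. Its error parameter multiplies only the net rate, so the sizes of those resources need no restriction.

\begin{lemma}[Mutual information of a code] \label{lemma:test}
Suppose that $\cN^{\otimes n}$, a side channel $C$ and an entangled state on $KL$ are used to carry $m$ $\alpha$-dits of dimension $d$ with error $\varepsilon$, and that $\theta=8\sqrt\varepsilon\leq1$. There is a pure state on $A\otimes S^{\otimes m}$ with $H(A)=m\log d$ whose output $\rho^{AB^nCL}$ satisfies
\begin{align} \label{eq:test}
I(ACL;B^n)_\rho\geq(1-\theta)\big[(1+\alpha)\,m\log d-2\log d_C\big]-1 .
\end{align}
\end{lemma}

\begin{proof}
Let $V:S^{\otimes m}\to\hat B\otimes\hat E$ dilate the overall channel $\cM$, where $\hat B=B^nCL$. Put $k=\min(d,\lfloor d^\alpha\rfloor+1)$, $D=d^m$ and $\kappa=k^m\geq D^\alpha$. Label the standard basis of $S^{\otimes m}$ by $\mathbb{Z}_d^m$. We take $A=JR$ and the input
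\begin{align*}
\ket{\phi}=\frac1{\sqrt D}\sum_{j\in\mathbb{Z}_d^m}\ket{j}^J\ket{\phi_j},\qquad
\ket{\phi_j}=\frac1{\sqrt\kappa}\sum_{y\in\{0,\dots,k-1\}^m}\ket{y}^R\ket{j+y}.
\end{align*}
Its marginal on $S^{\otimes m}$ is maximally mixed, so $H(A)=\log D$ and $\phi^A\leq\one/D$.

We first show that the environment hardly depends on $j$. The vectors $\ket{j+y}$, for fixed $j$, span an admissible subspace that contains $\ket{j}$. Theorem~\ref{thrm:ksw} gives a state $\sigma_j$ such that, in trace norm, $(\Id_R\otimes\cM^c)\phi_j$ is within $2\sqrt\varepsilon$ of $\pi^R\otimes\sigma_j$ and $\cM^c(\kb{j}{j})$ is within $2\sqrt\varepsilon$ of $\sigma_j$. The vectors $\ket{j}$ and $\ket{0}$ both lie in the admissible subspace $\bigotimes_i\operatorname{span}\{\ket{j_i},\ket{0}\}$. By the same theorem, $\cM^c(\kb{j}{j})$ is within $4\sqrt\varepsilon$ of $\sigma=\cM^c(\kb{0}{0})$. Altogether,
\begin{align*}
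\norm{(\Id_R\otimes\cM^c)\phi_j-\pi^R\otimes\sigma}_1\leq\theta\qquad\text{for all }j .
\end{align*}
Purify $\pi^R\otimes\sigma$ as $\ket{\Phi}^{RR'}\ket{\sigma}^{\hat EE'}$ with $E'$ large. By the Fuchs--van de Graaf inequality and Uhlmann's theorem, there are isometries $W_j:\hat B\to R'E'$ for which the overlap of $W_jV\ket{\phi_j}$ with $\ket{\Phi}\ket{\sigma}$ is real and at least $1-\theta/2$.

Let $W=\sum_j\kb{j}{j}^J\otimes W_j$ and $\ket{+}=D^{-1/2}\sum_j\ket{j}$. Our test on $A\hat B$ is
\begin{align*}
\Lambda=W^\dagger\big(\kb{+}{+}^J\otimes\Phi^{RR'}\otimes\one^{E'}\big)W,\qquad0\leq\Lambda\leq\one .
\end{align*}
The overlap of $WV\ket{\phi}$ with $\ket{+}\ket{\Phi}\ket{\sigma}$ is the average of the overlaps above. The true output therefore passes the test with probability
\begin{align*}
p=\Tr\Lambda\rho\geq(1-\theta/2)^2\geq1-\theta .
\end{align*}
On the other hand, $\Tr_A\Lambda=(D\kappa)^{-1}\sum_jW_j^\dagger W_j=\one/\kappa$. Moreover,
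\begin{align*}
\rho^{ACL}\leq d_C^2\,\rho^{AL}\otimes\pi^C=d_C^2\,\phi^A\otimes\rho^L\otimes\pi^C .
\end{align*}
The inequality holds because the right-hand side is the sum of the conjugates of $\rho^{ACL}$ by the $d_C^2$ generalised Pauli operators on $C$. The equality holds because $A$ and $L$ start uncorrelated and are never acted on. Since $\phi^A\leq\one/D$, the product of marginals passes the test with probability
\begin{align*}
q=\Tr\Lambda\,(\rho^{ACL}\otimes\rho^{B^n})\leq\frac{d_C^2}{D\kappa}\leq\frac{d_C^2}{D^{1+\alpha}} .
\end{align*}
Data processing for the relative entropy gives $I(ACL;B^n)\geq p\log(1/q)-1$, and (\ref{eq:test}) follows.
\end{proof}

The system $ACL$ is part of a purification of the input to $\cN^{\otimes n}$. The maximal mutual information of a channel is additive under tensor products~\cite{AC}, so $I(ACL;B^n)\leq n\sup_{\ket{\psi}}I(A;B)$. For a code of rate at least $Q$, Lemma~\ref{lemma:test} therefore gives
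\begin{align*}
(1-\theta)(1+\alpha)\,Q\leq\sup_{\ket{\psi}}I(A;B)+\frac1n .
\end{align*}
Letting $n\to\infty$ and $\varepsilon\to0$ proves both converses.

\subsection{Optimality of the unassisted capacity}

An encoder may discard information, so the state that it feeds to $\cN^{\otimes n}$ can be mixed, whereas (\ref{eq:capacities}) is stated for pure inputs. Purifying the state can lower its coherent information, and selecting a pure component can lower its mutual information. We preserve both by mixing only those components that Bob can tell apart. Classical codes are combined with quantum inputs in a similar way in~\cite{DS}.

We use the Holevo--Schumacher--Westmoreland theorem~\cite{Holevo,SW} in the following form~\cite[Theorem~10]{Winter}. For a finite ensemble $\{p_x,\rho_x\}$ with Holevo information $\chi$, there are sets of $2^{\ell\chi-o(\ell)}$ words of length $\ell$, all with letter frequencies $p_x+o(1)$, whose states $\rho_{x_1}\otimes\dots\otimes\rho_{x_\ell}$ can be distinguished with error $o(1)$.

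\begin{lemma}[Pure inputs suffice] \label{lemma:pure}
Let $\omega$ be any state on $AA'$ and let $\rho=(\Id\otimes\cN)\omega$. As $\ell\to\infty$, there are pure inputs to $\cN^{\otimes\ell}$ with mutual information at least $\ell I(A;B)_\rho-o(\ell)$ and coherent information at least $\ell I(A\rangle B)_\rho-o(\ell)$.
\end{lemma}

\begin{proof}
Write $\omega=\sum_xp_x\psi_x$ with each $\psi_x$ pure, and record $x$ in a classical register $X$. Put $h=H(A|X)$, $b=H(B|X)-H(E|X)$ and $\chi=I(X;B)$. By data processing and (\ref{eq:pure}),
\begin{align} \label{eq:flag}
I(A\rangle B)\leq I(A\rangle BX)=b,\qquad I(A;B)\leq I(AX;B)=\chi+h+b .
\end{align}
Let $Z=x_1\dots x_\ell$ be a uniformly random word from a code as above for the ensemble $\{p_x,\cN(\psi_x^{A'})\}$, and feed $\psi_{x_1}^{A'}\otimes\dots\otimes\psi_{x_\ell}^{A'}$ to $\cN^{\otimes\ell}$. Fano's inequality and data processing give
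\begin{align*}
I(Z;A'^\ell)\geq I(Z;B^\ell)\geq H(Z)-o(\ell),
\end{align*}
while $H(Z)\geq\ell\chi-o(\ell)$ and $H(Z)\geq I(Z;E^\ell)$. The average input therefore satisfies
\begin{align*}
H(A'^\ell)&=H(A'^\ell|Z)+I(Z;A'^\ell)\geq\ell(h+\chi)-o(\ell),\\
H(B^\ell)-H(E^\ell)&=H(B^\ell|Z)-H(E^\ell|Z)+I(Z;B^\ell)-I(Z;E^\ell)\geq\ell b-o(\ell).
\end{align*}
By (\ref{eq:pure}) and (\ref{eq:flag}), any purification of this average input has the required properties.
\end{proof}

Consider a sequence of unassisted codes of rate at least $Q>0$ with $n\to\infty$ and $\varepsilon\to0$. Apply Lemma~\ref{lemma:test} with $C$ and $L$ trivial. Since $I(A;B^n)\leq2n\log d_B$, it shows that $m\log d=O(n)$, and hence that $\theta\,m\log d=o(n)$. Using $I(A\rangle B^n)=I(A;B^n)-m\log d$ and $m\log d\geq nQ$, we obtain
\begin{align} \label{eq:both}
I(A;B^n)\geq(1+\alpha)\,nQ-o(n),\qquad I(A\rangle B^n)\geq\alpha\,nQ-o(n).
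\end{align}
By Lemma~\ref{lemma:pure} applied to each $\cN^{\otimes n}$, the bounds (\ref{eq:both}) also hold for a sequence of pure inputs, with larger block lengths that we again call $n$. For $\alpha>0$ this gives
\begin{align} \label{eq:converse}
Q\leq\sup_n\frac1n\,\cQ_\alpha^{(1)}(\cN^{\otimes n}).
\end{align}

For $\alpha=0$, the coherent information in (\ref{eq:both}) must still be made strictly positive. Take one code in the sequence and send half of a Bell pair through a two-dimensional admissible subspace. If the error is small enough, the decoded state has positive coherent information by continuity. By data processing, so does the state before decoding. Lemma~\ref{lemma:pure} then gives a fixed pure input, to a fixed number of channel uses, with positive coherent information. Appending $o(n)$ copies of it to the pure inputs in (\ref{eq:both}) makes their coherent information positive and does not lower their mutual information. Thus (\ref{eq:converse}) holds for $\alpha=0$ as well, which completes the proof of Theorem~\ref{thrm:main}. \qed

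\section{Summary of results} \label{sec:summary}

For channels between finite-dimensional systems, we have shown the following.
\begin{itemize}
\item Under the conditions of Theorem~\ref{thrm:gauss}, one Gaussian map decouples the environment from a $k$-dimensional reference for all inputs at once. This yields the unassisted and entanglement-assisted $\alpha$-bit rates for $0\leq\alpha\leq1$, and the amortised rate for $\alpha<1$.
\item These rates are optimal, even when many $\alpha$-dits are encoded jointly and the side channel or the shared entanglement is arbitrarily large.
\item The single $\alpha$-dit capacity, without shared randomness, equals the $\alpha$-bit capacity. This was known for $\alpha=0$~\cite{HW} and for ordinary quantum codes, and was left open in general in~\cite[Section~9.4]{HP}.
\end{itemize}

\section{Discussion} \label{sec:discussion}

\subsection{Why shared randomness is not needed}

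A net of all inputs on $S\otimes R$ has $\exp(\Theta(dk))$ points. For a product input, concentration only bounds the probability of a constant deviation by $\exp(-\Omega(1/\lambda))$. A direct union bound therefore asks for $dk\lambda\ll1$, and the extra factor of $k$ spoils the rate. Within $\cB_j$, however, the logarithm of the size of the net and the concentration exponent are both proportional to $j$, which is the cancellation in (\ref{eq:cancel}). This leaves the cross terms between blocks of different ranks, where the smaller block concentrates too weakly to pay for the net of the larger. The independent copy in Step~1 removes that problem. It lets us freeze the map that acts on the smaller block and use only the randomness acting on the larger.

\subsection{Open questions}

The factor $(1+\log k)^2$ in Theorem~\ref{thrm:gauss} comes from adding the blocks by the triangle inequality. It has no effect on capacities, but removing it would sharpen one-shot bounds, and we do not know whether that can be done. The encoders are also unstructured matrices of exponential size, so the argument does not address the problem, raised in~\cite{HP}, of finding efficient capacity-achieving $\alpha$-bit codes.

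\end{document}
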